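# Matching Lower Bounds for Coordinate Search under Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct smooth convex functions on which direct search with sufficient decrease is as slow as the bounds of Dodangeh and Vicente allow. The method considered polls the $2n$ coordinate directions, has no search step, halves the step size after a failure, and keeps or doubles it after a success. Its polling order may be adaptive and random.

More precisely, let $\mathcal C\alpha^2$ be the forcing function, $\nu$ the Lipschitz constant of the gradient, $R$ the radius of the initial level set, and $T=n(\nu+\mathcal C)^2R/(\mathcal C\epsilon)$. For $n\ge40$ and small $\epsilon$, reaching a gradient of norm $\epsilon$ can take $\Omega(T)$ iterations if $\nu/\mathcal C\le2^{n/40}$, and $\Omega(nT)$ expected evaluations if $T\le 2^{n/40}$. In this range the bound $\mathcal O(n^2\nu^2\epsilon^{-1})$ is sharp in $n$, $\nu$, and $\epsilon$ at once, for every polling order. Analogous results hold for all forcing functions $\mathcal C\alpha^p$, $p>1$.

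Under similar restrictions on $n$, the linear rate known for $\mu$-strongly convex functions is also attained, provided that the step size is never increased and $\nu/\mu$ and $\nu/\mathcal C$ exceed an absolute constant.

**Keywords:** Derivative-free optimization, direct search, worst case complexity, lower bounds, polling order, convexity.

## 1 Introduction

We are concerned with the cost of directional direct search for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex and has a $\nu$-Lipschitz gradient. At each iteration such a method tries finitely many steps of size $\alpha$. It accepts a step that lowers $f$ by more than $\rho(\alpha)=\mathcal C\alpha^p$, and it reduces $\alpha$ if there is none (see [10]).

The study of the worst case complexity (WCC) of these methods began with Vicente [12], who bounded by $\mathcal O(n^2\epsilon^{-2})$ the evaluations needed to reach $\|\nabla f\|\le\epsilon$ without convexity. Dodangeh and Vicente [4] obtained $\mathcal O(n^{(p+2)/2}\nu^p\epsilon^{1-p})$ for convex functions and $p\ge2$, and a linear rate for strongly convex functions and $p=2$. Konečný and Richtárik [11] gave a shorter analysis for $p=2$ and nonincreasing step sizes.

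The gradient method with accurate finite differences needs only $\mathcal O(n\nu\epsilon^{-1})$ evaluations. Even for $p=2$, the bound of [4] therefore carries an extra factor $n$ and an extra factor $\nu$. The latter is interpreted in [11] as the price of not knowing $\nu$ when choosing $\mathcal C$. As for the former, Dodangeh, Vicente, and Zhang [5] proved that no positive spanning set makes the geometric constant in the upper bound of smaller order than $n^2$. Both statements concern upper bounds, and neither says what the method actually spends.

There are reasons to hope that it spends less. Random directions save a factor $n$ [6]. Implementations reorder the poll using past function values [3], and the experiments in [4] order it at random. A nearly linear function makes complete polling pay the factor $n^2$, but it does not delay a method that first retries its last successful direction. General oracle lower bounds, such as the nearly quadratic one of Kerger [9] for nonsmooth convex functions, cannot settle the matter in the smooth case, since they would also apply to finite differences.

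We will show that both extra factors occur together for coordinate search, under every adaptive or random polling order, as long as the bound is not exponentially large in $n$. To our knowledge, no lower bound matching [4] jointly in these parameters was previously available. As in the non-convex examples of Cartis, Gould, and Toint [2], we prescribe a trajectory and fit a function to it. We borrow three ideas from discrete optimization: long induced cycles in the cube [8], hidden random paths [1], and convexification by a quadratic that is constant on the vertices [7]. The main work is to make such a path travel the full distance $R$ with a Lipschitz constant independent of $n$, and to make it restart at every scale.

Section 2 states the method and the upper bounds, and Section 3 collects the ingredients of the examples. Convex functions are treated in Section 4 and strongly convex ones in Section 5. Section 6 discusses what is left open.

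Norms are Euclidean and $L_f(x_0)=\{x:f(x)\le f(x_0)\}$. We write $\mathcal F^1_\nu$ for the convex functions on $\mathbb R^n$ with $\nu$-Lipschitz gradient, and $\mathcal F^1_{\nu,\mu}$ for those that are also $\mu$-strongly convex. The symbols $\gtrsim$, $\lesssim$, and $\asymp$ hide positive factors depending only on $p$.

## 2 WCC of coordinate search

Let $D_\oplus=\{\pm e_1,\dots,\pm e_n\}$. The following is an instance of [4, Algorithm 3.1].

**Algorithm 2.1 (Coordinate search)**

**Initialization.** Choose $x_0$, $\alpha_0>0$, and $\rho(\alpha)=\mathcal C\alpha^p$ with $\mathcal C>0$ and $p>1$.

**For** $k=0,1,2,\dots$

1. **Poll step:** A point $y=x_k+\alpha_kd$, $d\in D_\oplus$, is *acceptable* if $f(y)<f(x_k)-\rho(\alpha_k)$. Evaluate such points one at a time. Either take an evaluated acceptable point as $x_{k+1}$ (success) or, if none of the $2n$ points is acceptable, set $x_{k+1}=x_k$ (failure).
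2. **Step size update:** After a success choose $\alpha_{k+1}\in\{\alpha_k,2\alpha_k\}$. After a failure set $\alpha_{k+1}=\alpha_k/2$.

A *rule* makes the choices left open: the order of evaluation, when to stop polling, which acceptable point to take, and whether to double. It may use all previous function values, all problem parameters, and a random seed.

Suppose that $f\in\mathcal F^1_\nu$ has minimum $f_*$ and that every point of $L_f(x_0)$ is within distance $R$ of a minimizer. By convexity,

$$f(x_k)-f_*\le R\|\nabla f(x_k)\|. \tag{2}$$

At a failure one has (see [10] or [4, Theorem 3.1])

$$\|\nabla f(x_k)\|\le\Gamma(\alpha_k),\qquad \Gamma(\alpha)=\sqrt n\left(\nu\alpha+\frac{\rho(\alpha)}{\alpha}\right). \tag{3}$$

Define $\alpha_\epsilon$ and $T$ by

$$\Gamma(\alpha_\epsilon)=\epsilon,\qquad T=\frac{\epsilon R}{\rho(\alpha_\epsilon)}. \tag{4}$$

For $p=2$ this gives $T=n(\nu+\mathcal C)^2R/(\mathcal C\epsilon)$, the order of the leading term in [4, Theorem 4.2]. The argument of [11] shows that $T$ is an upper bound for every $p$.

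**Proposition 2.1** *Suppose that $\alpha_0>\alpha_\epsilon$, the first iteration fails, and the step size is never doubled. Then $\|\nabla f(x_k)\|\le\epsilon$ for some $k\lesssim T+1+\log(\alpha_0/\alpha_\epsilon)$, and each iteration costs at most $2n$ evaluations.*

**Proof.** By (3) it suffices to reach a failure with step size at most $\alpha_\epsilon$. This takes at most $2+\log_2(\alpha_0/\alpha_\epsilon)$ failures and involves only step sizes $\alpha>\alpha_\epsilon/2$. By (2) and (3), at most $R\Gamma(2\alpha)/\rho(\alpha)$ successes have step size $\alpha$. This decreasing function of $\alpha$ equals $2^pT$ at $\alpha_\epsilon/2$, and it is divided by at least $2^{\min(1,p-1)}$ when $\alpha$ doubles. Summing a geometric series finishes the proof. □

## 3 Ingredients of the examples

From now on $n\ge40$, $\delta=2^{-15}$, and $m\ge8$ is the power of two with $n/10<m\le n/5$.

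We split $x\in\mathbb R^n$ into one or two *pairs* $(v,w)\in\mathbb R^m\times\mathbb R^m$ and a vector $z$ of remaining coordinates. The *height* $t$ of a pair is the mean of its $2m$ entries. Let $E$ be the span of the vectors equal to one on a pair and zero elsewhere, and let $P$ be the orthogonal projection onto $E^\perp$. Then

$$\|x\|^2=\|Px\|^2+2m\sum_{\rm pairs}t^2 .$$

A *state* is a point modulo $E$. Two states are *adjacent* if they have representatives differing by an element of $D_\oplus$.

The *gaps* of $x$ are the numbers $z_i$ and, within each pair, the numbers $w_j-v_i$. Two points have the same gaps exactly when they are in the same state. Let $M_\alpha$ be the set of points whose gaps all lie in $\alpha(\frac13+\mathbb Z)$. A point is an *$\alpha$-vertex* if its gaps all lie in $\{-2\alpha/3,\alpha/3\}$.

Define

$$q(s)=\begin{cases}s^2,&s\le0,\\4s^2,&s\ge0,\end{cases}\qquad r(s)=\frac{s^2}{40}\sin^2(\pi\log_4|s|),\quad r(0)=0,$$

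and $Q=Q_1+Q_2$, where

$$Q_1(x)=\sum_iq(z_i)+\sum_{\rm pairs}\frac1m\sum_{i,j}q(w_j-v_i),\qquad Q_2(x)=\sum_{\rm pairs}\frac1m\sum_{i<j}r(w_j-w_i).$$

The useful feature is that $q(-2/3)=q(1/3)$. Starting with all gaps equal to $-2/3$, one can lower the $v_i$ by one, in turn, and then the $w_j$, without ever changing $Q$. The term $Q_2$ is needed only in Section 5.

**Lemma 3.1** *Let $\alpha=4^{-j}$ for an integer $j\ge0$.*

*(i) $Q$ is constant on the $\alpha$-vertices, with value at most $5m\alpha^2$. If $x$ is an $\alpha$-vertex and $d\in D_\oplus$, then $Q(x+\alpha d)\ge Q(x)$, and $Q(x+s\alpha d)\ge Q(x)+s^2\alpha^2/2$ for $s\ge2$.*

*(ii) If $x,y\in M_\alpha$ are in different states, then $\|P(x-y)\|\ge\alpha/\sqrt2$.*

**Proof.** By scaling, take $\alpha=1$. The term $Q_2$ is nonnegative, and it vanishes at vertices because there $w_j-w_i\in\{0,\pm1\}$. On $\frac13+\mathbb Z$ the minimum of $q$ is $4/9$, attained at $-2/3$ and $1/3$. The weights in $Q_1$ add up to at most $n<10m$. This proves the first two claims.

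A poll step changes one gap of weight $1$ or $m$ gaps of weight $1/m$. Moving a gap from $\{-2/3,1/3\}$ by $\pm s$, $s\ge2$, raises $q$ by at least $q(\frac13-s)-\frac49=(s-1)(s+\frac13)\ge s^2/2$.

For (ii), some gap differs by at least one, and each gap is a linear functional of norm at most $\sqrt2$ that vanishes on $E$. □

The *well* of level $j$ centered at an $\alpha$-vertex $\xi$, where $\alpha=4^{-j}$, is

$$W_\xi(x)=\alpha^2\left(1-\frac{64\|P(x-\xi)\|^2}{\alpha^2}\right)_+^2 .$$

It is supported in $\|P(x-\xi)\|\le\alpha/8$. Comparing one coordinate $z_i$ shows that the center of a well of a later level is at projected distance at least $\alpha/4$ from $\xi$. Together with Lemma 3.1(ii), this gives three facts.

* Wells centered at different states have disjoint supports.
* A point of $M_\alpha$ lies in a well of level $j$ only if it is in the state of the center.
* A point with some $|z_i|\le2\alpha/3$ lies in no well of level less than $j$. A point with some $z_i\in\{-2\alpha/3,\alpha/3\}$ lies in no well of level other than $j$.

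**Lemma 3.2** *Let $\Psi=\sum_\xi a_\xi W_\xi$, where the centers are distinct states of any levels and the depths $a_\xi$ lie in $[0,32\delta]$. Then $G=Q-\Psi$ is continuously differentiable, depends only on $Px$, and satisfies*

$$\|Ph\|^2\le\langle\nabla G(x+h)-\nabla G(x),h\rangle\le17\|Ph\|^2\quad\text{for all }x,h. \tag{5}$$

*Moreover, $G(0)=0$ and $G(x)\ge\|Px\|^2/2$.*

**Proof.** We bound second derivatives, almost everywhere, along lines of direction $h$. Let $(v,w)$ be a pair of $h$, let $\bar v,\bar w$ be the means of $v,w$, and put $V=\sum_i(v_i-\bar v)^2+\sum_j(w_j-\bar w)^2$. This pair contributes $V+\frac m2(\bar w-\bar v)^2$ to $\|Ph\|^2$, while

$$\frac1m\sum_{i,j}(w_j-v_i)^2=V+m(\bar w-\bar v)^2,\qquad\frac1m\sum_{i<j}(w_j-w_i)^2\le V.$$

Since $2\le q''\le8$, the second derivative of $Q_1$ lies between $2\|Ph\|^2$ and $16\|Ph\|^2$. The function $r$ is continuously differentiable, and $|r''|\le(2+3b+2b^2)/40<1/2$ away from zero, where $b=\pi/\ln4$. So $Q_2$ contributes at most $\|Ph\|^2/2$ in absolute value.

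The second derivative of a well is at most $512\|Ph\|^2$ in absolute value. The supports are disjoint and $512\cdot32\delta=1/2$, so every finite partial sum of $\Psi$ also contributes at most $\|Ph\|^2/2$. Each level has finitely many wells, with values and gradients of size $\mathcal O(4^{-j})$. Thus the series converges uniformly together with its gradient, and (5) follows.

Finally, the origin lies in no well, so $G(0)=0$ and $\nabla G(0)=0$. □

Function evaluations will be counted by the following observation.

**Lemma 3.3** *Let $f$ be random and let the method arrive at a point $x$. Condition on the seed and on the values seen so far. Suppose that the method can leave $x$ only by moving to $y_J$, where $y_1,\dots,y_l$ are known distinct points and $J$ is uniform on $\{1,\dots,l\}$. Suppose also that the value returned at any poll point $y\ne y_J$ is a known function of $y$. Then at least $l/2$ evaluations are made at $x$ in expectation.*

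**Proof.** Until $y_J$ is evaluated, the rule follows a sequence of points that does not depend on $J$. The mean position of $y_J$ in that sequence is at least $(l+1)/2$. □

## 4 Lower bounds for convex functions

We first work with $\nu=17$ and step sizes that are powers of two. Two examples are needed, according to the size of $\rho(1)$.

### 4.1 Small forcing terms

Here there is one pair, whose descent supplies the decrease of $f$. Each of its steps is made to wait for many steps of a clock stored in $z$. At a $1$-vertex we read $z_i=-2/3$ as the bit $0$ and $z_i=1/3$ as the bit $1$. The clock consists of a *counter* of $2m$ bits and a *key* of $m$ bits. Any other bits stay at $0$.

Let $b_0=0,b_1,\dots,b_{2^m-1}$ be a cyclic Gray code, that is, a Hamiltonian cycle of $\{0,1\}^m$. The counter runs through the cycle

$$u_{2i}=(b_i,b_i),\qquad u_{2i+1}=(b_{i+1},b_i).$$

For $0\le k<2^{m-1}$ choose $J_k\in\{1,\dots,m\}$ and write $e=e_{J_k}\in\{0,1\}^m$. The $k$-th *tick* consists of the six clock steps

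$$(u_{4k},0)\to(u_{4k},e)\to(u_{4k+1},e)\to(u_{4k+2},e)\to(u_{4k+2},0)\to(u_{4k+3},0)\to(u_{4k+4},0).$$

Let $N\ge1$ be a power of two with $4mN\le2^m$. Start from the state with all gaps $-2/3$ and run the clock. After every $N$ ticks make one *drop*, which lowers one entry of the pair by one, in the cyclic order $v_1,\dots,v_m,w_1,\dots,w_m$. A *sweep* consists of $2m$ drops and restores the state of the pair. Since $2mN$ divides $2^{m-1}$, this defines a closed walk through states of $1$-vertices.

**Lemma 4.1** *For every choice of the $J_k$, this walk is an induced cycle: its states are distinct, and only consecutive ones are adjacent.*

**Proof.** The counter values are distinct. Adjacent values have weights of different parity, so they are of the form $u_{2i}$ and $u_{2l+1}$. They agree in one half, whence $l=i$ or $l+1=i$ modulo $2^m$. So the counter cycle is induced.

Adjacent clock values therefore have either the same counter, or consecutive counters and the same key. Inspection of a tick shows that they are consecutive.

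Each clock value occurs with one state of the pair, or with two states joined by a drop. The latter never happens at two consecutive clock values. The claim follows. □

Consider the state reached $i$ clock steps after the last drop ($0\le i\le6N$), when $l$ drops of the current sweep have been made ($0\le l<2m$). The initial state has $i=l=0$. We assign the depth

$$a=\delta\left(21+\frac i{6N}+3\cdot\mathbf 1_{\{l\le m/2\}}\right)\in[21\delta,25\delta]. \tag{6}$$

Each clock step gains depth $\delta/(6N)$. The drop made when $l=m/2$, called the *gate*, loses depth $4\delta$. Every other drop loses at most $\delta$.

For each level $j\ge0$ take such a cycle, with its own indices $J_{j,k}$, and scale it by $4^{-j}$. Place a well of depth (6) at each of its states. With $G$ as in Lemma 3.2 and $0<\lambda\le\delta^2$, define

$$f(x)=G(x)+\lambda mt^2. \tag{7}$$

By (5), $f\in\mathcal F^1_{17,\lambda}$, and its minimum is $f(0)=0$. Let $x_0$ have all gaps $-2/3$ and height $t_0=16\delta/\lambda$. Since $G(x_0)\le5m\le\lambda mt_0^2$ and $f(x)\ge\lambda\|x\|^2/2$,

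$$f(x_0)\le2\lambda mt_0^2,\qquad \|x\|\le2\sqrt m\,t_0\quad\text{for all }x\in L_f(x_0). \tag{8}$$

**Lemma 4.2** *Let $\alpha=4^{-j}$ satisfy $\rho(\alpha)<\delta\alpha^2/(6N)$, and write $\sigma=\lambda t/\alpha$. Suppose that the method is at a point with all gaps $-2\alpha/3$ and $\sigma\in[12\delta,20\delta]$, with step size $2^i\alpha$ for an integer $i\ge0$.*

*Then, for every rule, the successes follow the cycle of level $j$ until an iteration with step size $\alpha$ fails. Each success has exactly one acceptable point, and $\sigma>3\delta$ throughout. The failure occurs just before a gate, with $\sigma<5\delta$, after at least*

$$K=14\delta mN/\lambda$$

*ticks.*

**Proof.** Suppose that the iterate is on the cycle and $0<\sigma\le20\delta$. Its poll points lie in $M_\alpha$ and retain all but at most one of its $z$-coordinates, so they meet only wells of level $j$. By convexity, a step of size $s\alpha$ lowers $\lambda mt^2$ by at most $s\sigma\alpha^2$.

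For $s\ge2$ the poll point is not an $\alpha$-vertex and lies in no well. By Lemma 3.1, $f$ rises by at least $(s^2/2-s\sigma)\alpha^2>0$. A step of size $\alpha$ that leaves the cycle raises $f$ by at least $(21\delta-\sigma)\alpha^2>0$.

By Lemma 4.1, only the steps to the predecessor and to the successor remain. The predecessor is an earlier iterate with a larger value, except at the start. There it has greater height and smaller depth, so again a larger value.

It remains to examine the successor. A clock step lowers $f$ by $\delta\alpha^2/(6N)>\rho(\alpha)$ and is acceptable. A drop that loses depth $\ell$ lowers $f$ by

$$\left(\sigma-\frac\lambda{4m}-\ell\right)\alpha^2 .$$

It is therefore acceptable if $\sigma\ge\ell+\delta$, and it is not if $\sigma\le\ell$.

Each drop lowers $\sigma$ by $\lambda/(2m)$, so $\sigma$ falls by $\lambda\le\delta$ from one gate to the next. A gate can be passed only when $\sigma>4\delta$. Hence $\sigma>3\delta$ at all times, and every drop other than a gate is acceptable. The walk must thus stop at a gate, where $\sigma<5\delta$. By then $\sigma$ has fallen by more than $7\delta$. This takes at least $14\delta m/\lambda$ drops, each preceded by $N$ ticks. □

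We call this part of the run *phase $j$*.

**Lemma 4.3** *Let the $J_{j,k}$ be independent and uniform. In the setting of Lemma 4.2, suppose that all points evaluated before phase $j$ lie in $M_\alpha$ and have no $z$-coordinate equal to $\alpha/3$. Then phase $j$ takes at least $\frac m2\min\{K,2^{m-1}\}$ evaluations in expectation.*

**Proof.** Fix $k<\min\{K,2^{m-1}\}$. The index $J_{j,k}$ affects $f$ only through the wells at the three states of tick $k$ with nonzero key. Allowing all $m$ keys gives $3m$ possible centers.

None of these centers is evaluated before tick $k$ first begins. Points evaluated before the phase are excluded by hypothesis. Poll points with step size at least $2\alpha$ are not $\alpha$-vertices. Poll points with step size $\alpha$ from earlier states of the cycle are excluded by Lemma 4.1, applied with each possible value of $J_{j,k}$.

Hence $J_{j,k}$ is still uniform when the tick begins. The only poll points then affected by it are the $m$ points obtained by setting one key bit, and $\Psi$ vanishes at all of these but the correct one. Apply Lemma 3.3 and sum over $k$. □

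### 4.2 Large forcing terms

When $\rho(1)$ is large, wells are too shallow to make clock steps acceptable, and every step must be a drop. We then use two pairs, each serving in turn as the counter for the other. All $z_i$ stay at $-2/3$.

Split $\{1,\dots,m\}$ into groups of four, and choose from each group either its first two or its last two elements. This gives $L=2^{m/4}$ sets $S_k$ of size $m/2$, indexed modulo $L$. We also write $S_k$ for the state of a pair obtained from all gaps $-2/3$ by dropping the $v_i$ with $i\in S_k$. Two distinct such states differ in at least four entries and agree in at least $m$, so they have no common neighbor.

Given a permutation $\pi_k$ of $\{1,\dots,m\}$, define a chain of states $Y_k(0)=S_k,\dots,Y_k(2m)=S_{k+1}$ as follows. First drop the $v_i$ with $i\notin S_k$, in increasing order. Then drop the $w_j$ in the order $\pi_k$. Finally drop the $v_i$ with $i\in S_{k+1}$, in increasing order.

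The *position* of $Y_k(i)$ is $i$ modulo $2m$. It is the net number of drops from $S_0$, modulo $2m$, so it depends only on the state, and any drop increases it by one.

*Round $k$* consists of the states

$$(S_k,Y_k(i)),\quad 0\le i<2m,\qquad\text{followed by}\qquad(Y_k(i),S_{k+1}),\quad0\le i<2m.$$

The $L$ rounds form a cycle through states of $1$-vertices.

**Lemma 4.4** *From each state of this cycle, the only drop that stays on the cycle leads to the successor.*

**Proof.** In every state of the cycle some pair has position zero. If the first pair is $S_k$, the second lies on $Y_k$. If the second is $S_k$, the first lies on $Y_{k-1}$.

Consider $(S_k,Y_k(i))$. A drop in the second pair must lead to a state of $Y_k$ with position $i+1$. This is the successor, unless $i=2m-1$ and the drop leads to $S_k$. In that case $Y_k(2m-1)$ would be a common neighbor of $S_k$ and $S_{k+1}$.

A drop in the first pair can stay on the cycle only if $i=0$ and it leads to $Y_{k-1}(1)$. This would be a common neighbor of $S_{k-1}$ and $S_k$.

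The same argument applies to $(Y_k(i),S_{k+1})$, with the pairs exchanged. □

Place a well of level zero and depth $2\delta$ at each state of the cycle. Put $g=\rho(1)+\delta$, and let $H(t)=t^2/2$ for $|t|\le g$ and $H(t)=g|t|-g^2/2$ otherwise. With $t',t''$ the two heights, define

$$f(x)=G(x)+2m\big(H(t')+H(t'')\big). \tag{9}$$

By Lemma 3.2, $f\in\mathcal F^1_{17}$, its only minimizer is $0$, and $f(0)=0$. Let $x_0$ be in the state $(S_0,S_0)$, with both heights equal to some $t_0\ge\max\{2g,5/\delta\}$.

Then $f(x_0)\le5m+4mgt_0\le5mgt_0$. On $L_f(x_0)$ this gives $\|Px\|^2\le5mt_0^2$ and $|t'|,|t''|\le3t_0$, so that

$$\|x\|\le7\sqrt m\,t_0\quad\text{for all }x\in L_f(x_0). \tag{10}$$

**Lemma 4.5** *Start from $x_0$ with step size $2^i$ for an integer $i\ge0$. For every rule, the successes follow the cycle for $\lfloor t_0/2\rfloor$ rounds. Each has exactly one acceptable point, and $f\ge mgt_0$ throughout. If the $\pi_k$ are independent and uniform, these rounds take at least $\frac{m^2}4\min\{\lfloor t_0/2\rfloor,L\}$ evaluations in expectation.*

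**Proof.** A round lowers each height by one, so the heights stay at least $t_0/2\ge g$. This gives $f\ge mgt_0$, and it shows that the drop to the successor lowers $f$ by $g>\rho(1)$.

By Lemmas 3.1 and 4.4, any other drop lowers $f$ by at most $g-2\delta<\rho(1)$. The remaining unit steps lower none of $Q$, $-\Psi$, and $H$. A step of size $s\ge2$ lowers $f$ by at most $gs-s^2/2\le s\rho(1)\le\rho(s)$. So the trajectory is as stated.

For the count, consider the first $L$ rounds. In a center that depends on $\pi_k$, one pair has position zero and the other has position strictly between $m/2$ and $3m/2$. The pair at position zero identifies the half-round. A unit step changes one position by one, and longer steps do not reach $1$-vertices. So such a center can be polled only during its own half-round, from a neighboring position.

Consequently, when the second pair is about to make its $l$-th drop in $w$, the values seen depend on $\pi_k$ only through its first $l-1$ entries. Lemma 3.3 applies with $m-l+1$ candidates. Summing over $l$ gives at least $m^2/4$ evaluations per round. □

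### 4.3 WCC lower bounds

Let $k_\epsilon$ be the first index with $f(x_k)-f_*\le\epsilon R$. By (2), the gradient norm exceeds $\epsilon$ at all earlier iterates. Lower bounds for $k_\epsilon$ thus apply to both measures of accuracy.

**Theorem 4.1** *For every $p>1$ there is $c>0$ with the following property. Let $n\ge40$, let $\mathcal C,\nu,R,\alpha_0,\epsilon>0$ satisfy $\epsilon\le c\nu R$ and $\alpha_\epsilon\le c\alpha_0$, and let $T$ be given by (4).*

*Then there are a point $x_0$ and a family of functions in $\mathcal F^1_\nu$ for which the first iteration of Algorithm 2.1 fails. Each has the unique minimizer $0$ and satisfies $\|x\|\le R$ on $L_f(x_0)$. Moreover:*

*(i) If $\nu\alpha_\epsilon^2/\rho(\alpha_\epsilon)\le2^{n/40}$, then $k_\epsilon\ge cT$ for every function of the family and every rule.*

*(ii) For every rule there is a function of the family on which the expected number of evaluations needed to reach $x_{k_\epsilon}$ is at least $c\,n\min\{T,2^{n/40}\}$.*

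**Proof.** Let $\bar\alpha$ be the smallest number $\alpha_02^{i}$, $i\in\mathbb Z$, with $\Gamma(\bar\alpha)>400\epsilon/\delta$. The ratio $\Gamma(2\alpha)/\Gamma(\alpha)$ lies between $2$ and $2^{p-1}$. Hence $\bar\alpha\asymp\alpha_\epsilon$ and $\Gamma(\bar\alpha)\asymp\epsilon$, and $\bar\alpha\le\alpha_0/2$ when $c$ is small.

For a function $\hat f$ of the form (7) or (9), set

$$f(x)=\frac{\nu\bar\alpha^2}{17}\hat f(x/\bar\alpha),\qquad\hat\rho(s)=\frac{17\rho(\bar\alpha s)}{\nu\bar\alpha^2},\qquad\eta=\hat\rho(1). \tag{11}$$

Then $f\in\mathcal F^1_\nu$. A run on $f$ is a scaled run on $\hat f$ with forcing function $\hat\rho$. The initial step size of the latter is a power of two that is at least $2$, so its first iteration fails. Since $\Gamma(\bar\alpha)=\sqrt n\,\nu\bar\alpha(1+\eta/17)$, we have

$$T\asymp\frac{1+\eta}{\eta}\cdot\frac{\sqrt m\,R}{\bar\alpha},\qquad\frac R{\sqrt m\,\bar\alpha}\asymp(1+\eta)\frac{\nu R}\epsilon\ge\frac{1+\eta}c. \tag{12}$$

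*Case $\eta<\delta/6$.* Use (7) with $\lambda=32\delta\sqrt m\,\bar\alpha/R$. By (12), $\lambda\le\delta^2$ when $c$ is small. By (8), the level set has radius at most $R$. Let $N$ be the largest power of two with $\eta<\delta/(6N)$ and $4mN\le2^m$.

Lemmas 4.2 and 4.3 apply to phase $0$, during which

$$f\ge\frac{\nu\bar\alpha^2}{17}\cdot\frac{9\delta^2m}\lambda=\frac{9\delta}{544}\sqrt m\,\nu\bar\alpha R\ge\frac\delta{400}\Gamma(\bar\alpha)R>\epsilon R.$$

Also $K\asymp N\sqrt m\,R/\bar\alpha\asymp N\eta T$.

Since $2^m/(4m)\ge2^{m/4}\ge2^{n/40}$, we have $N\gtrsim\min\{1/\eta,2^{n/40}\}$. Under the hypothesis of (i), $1/\eta\lesssim2^{n/40}$, and so $K\gtrsim T$. Without that hypothesis, either $N\ge\delta/(12\eta)$ and $K\gtrsim T$, or $4mN=2^m$ and $K\ge2^m$. In both events Lemma 4.3 gives an expected count $\gtrsim n\min\{T,2^{n/40}\}$.

*Case $\eta\ge\delta/6$.* Use (9) with $g=\eta+\delta$ and $t_0=R/(7\sqrt m\,\bar\alpha)$. By (12), $t_0\ge\max\{2g,5/\delta\}$ when $c$ is small. By (10), the level set has radius at most $R$. During the rounds of Lemma 4.5,

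$$f\ge\frac{\nu\bar\alpha^2}{17}mgt_0=\frac{g}{119}\sqrt m\,\nu\bar\alpha R\ge\frac\delta{400}\Gamma(\bar\alpha)R>\epsilon R.$$

These rounds contain $4m\lfloor t_0/2\rfloor\asymp T$ successes. Since $L\ge2^{n/40}$, their expected cost is $\gtrsim n\min\{T,2^{n/40}\}$.

In each case the family consists of all choices of the hidden indices or permutations. The expectations above are over this choice and the seed. Some fixed choice therefore gives at least the same expectation over the seed alone. □

Each success counted in the proof has a single acceptable point. Complete polling spends $2n$ evaluations on it, and a uniformly random order spends $n+\frac12$ on average. For these two rules, part (i) thus gives $\Omega(nT)$ evaluations with no cap on $T$. When $p=2$ the hypothesis of (i) reads $\nu/\mathcal C\le2^{n/40}$, so this holds for all small $\epsilon$ with $n$ fixed.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, the worst case expected number of evaluations of every rule is at least $c\,n\min\{T',2^{n/40}\}$, where $T'$ is any of*

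$$\frac{n^{p/2}\nu^pR}{\mathcal C\,\epsilon^{p-1}},\qquad n^{\frac p{2(p-1)}}R\left(\frac{\mathcal C}\epsilon\right)^{\frac1{p-1}},\qquad\frac{4n\nu R}\epsilon .$$

**Proof.** From $\Gamma(\alpha_\epsilon)=\epsilon$ we get $\sqrt n\,\nu\alpha_\epsilon\le\epsilon$, $\sqrt n\,\mathcal C\alpha_\epsilon^{p-1}\le\epsilon$, and $4n\nu\rho(\alpha_\epsilon)\le\epsilon^2$. These give $T\ge T'$ in the three cases. □

Below the cap, the first expression matches the bound $\mathcal O(n^{(p+2)/2}\nu^p\epsilon^{1-p})$ of [4, Corollary 4.1] for all $p\ge2$. The second matches the powers of $n$ and $\epsilon$ in that corollary for $1<p<2$. The third shows that no choice of $\mathcal C$ removes the factor $n^2$.

## 5 Lower bound under strong convexity

Let $p=2$, $\mathcal C\le\nu$, and $f\in\mathcal F^1_{\nu,\mu}$. For Algorithm 2.1, the linear rate of [4, Theorem 5.1] amounts to $\mathcal O(T_\mu)$ iterations per halving of the error, where

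$$T_\mu=\frac{n\nu^2}{\mathcal C\mu}.$$

To attain this rate along a whole run, we show that each phase of example (7) leads into the next. Many points are acceptable in between, but every rule arrives at the same place.

**Lemma 5.1** *In the setting of Lemma 4.2, suppose that the step size is never doubled. After phase $j$ the method makes finitely many successes with step size $\alpha/2$, during which $t>2\delta\alpha/\lambda$, and then one failure. At that point all gaps equal $-2\alpha'/3$ and $\lambda t/\alpha'\in[12\delta,20\delta]$, where $\alpha'=\alpha/4$ is the new step size.*

**Proof.** We measure lengths in units of $\alpha$ and values in units of $\alpha^2$. The relevant values of $q$ are

| $s$ | $-7/6$ | $-2/3$ | $-1/6$ | $1/3$ | $5/6$ |
|---|---|---|---|---|---|
| $36\,q(s)$ | $49$ | $16$ | $1$ | $16$ | $100$ |

At the gate all $w_j$ are equal. So each $v_i$, like each $z_i$, has a single gap value. Call such a coordinate *low*, *central*, or *high* when this value is $-2/3$, $-1/6$, or $1/3$. Initially $m/2$ of the $v_i$ are low and $m/2$ are high. We prove by induction that the acceptable steps are exactly those making a low or high coordinate central.

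As long as only such steps have been taken, $t$ is within $1/8$ of its value at the gate, so $2\delta<\sigma<6\delta$. A step of size $1/2$ then changes the height term by at most $4\delta$. Neither the iterate nor its poll points lie in a well of level less than $j$, so $\Psi$ changes by at most $25\delta$. These two changes total less than $2^{-10}$.

A step in $v_i$ or $z_i$ leaves $Q_2$ at zero. If it makes the coordinate central, it lowers $Q_1$ by $15/36$. It is then acceptable, because the forcing term is less than $\delta$. Otherwise it raises $Q_1$ by at least $15/36$ and is not acceptable.

A step in $w_j$ changes $m$ gaps. At most $m/2$ of them become central, each lowering $q$ by $15/36$. Each of the others raises $q$ by at least $15/36$. So $Q_1$ does not fall, while $Q_2$ rises by

$$\frac{m-1}m\,r(1/2)=\frac{m-1}{160m}>2^{-10}.$$

This step is not acceptable, and the induction is complete.

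The successes end when every coordinate is central. All gaps then equal $-1/6=-\frac23\cdot\frac14$. Half of the $v_i$ have moved up and half have moved down, so $t$ is back at its value at the gate. There $\sigma\in(3\delta,5\delta)$, and $\lambda t/\alpha'=4\sigma$. □

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Let $p=2$, $n\ge40$, $\alpha_0>0$, $0<\mu\le c\nu$, and $0<\mathcal C\le c\nu$. Consider rules that never double the step size. Then there are a point $x_0\neq 0$ and a family of functions in $\mathcal F^1_{\nu,\mu}$, with minimizer $0$, for which the first iteration fails and the following hold.*

*(i) If $\nu/\mathcal C\le2^{n/40}$, then for every function of the family, every such rule, and all $k\ge0$,*

$$f(x_k)-f_*\ge2^{-7}\,16^{-k/(cT_\mu)}\,\big(f(x_0)-f_*\big).$$

*(ii) For every such rule and $0<\epsilon\le2^{-8}$, there is a function of the family on which the expected number of evaluations needed to reach $f(x_k)-f_*\le\epsilon(f(x_0)-f_*)$ is at least*

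$$c\,n\min\{T_\mu,2^{n/40}\}\log(1/\epsilon).$$

**Proof.** Use (7) with $\lambda=17\mu/\nu$, scaled as in (11) with $\bar\alpha=\alpha_0/2$. Then $f\in\mathcal F^1_{\nu,\mu}$ and $\hat\rho(s)=\eta s^2$, where $\eta=17\mathcal C/\nu$. For small $c$ we have $\lambda\le\delta^2$ and $\eta<\delta/6$.

Choose $N$ as in the first case of the proof of Theorem 4.1. As there, $K\gtrsim\min\{T_\mu,2^{n/40}\}$ in general, and $K\gtrsim T_\mu$ when $\nu/\mathcal C\le2^{n/40}$. The condition on the forcing function in Lemma 4.2 now holds at every level. By Lemmas 4.2 and 5.1, the method passes through all the phases $j=0,1,2,\dots$

We argue in the unscaled variables. During phase $j$ and the transition that follows it, $t>2\delta4^{-j}/\lambda=4^{-j}t_0/8$. By (8),

$$\hat f(x_k)\ge\lambda mt^2>2^{-7}16^{-j}\hat f(x_0). \tag{13}$$

Phase $j$ begins only after at least $jK$ iterations, which proves (i).

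For (ii), put $\alpha=4^{-j}$. Every point evaluated before phase $j$ differs from the first point of that phase by an element of $2\alpha\mathbb Z^n$. It therefore lies in $M_\alpha$, and its $z$-coordinates lie in $-2\alpha/3+2\alpha\mathbb Z$, which does not contain $\alpha/3$. Thus Lemma 4.3 applies to every phase.

By (13), the method must complete all phases with $4j+7\le\log_2(1/\epsilon)$. Their number is $\gtrsim\log(1/\epsilon)$. Adding their expected costs and fixing the hidden indices by averaging proves (ii). □

If doubling is allowed, phase $0$ is unaffected. Under the hypothesis of (i), reducing the error by the factor $2^7$ then still takes $\Omega(T_\mu)$ iterations.

## 6 Conclusions

In the ranges of Theorems 4.1 and 5.1, the bounds of [4] for $p\ge2$ describe the true worst case of coordinate search. For $p=2$, each gap with respect to the finite-difference gradient method has a visible cause. The factor $\nu/\mathcal C$ arises because the decrease available from one step can be divided among many barely acceptable ones. The factor $n$ arises because the only acceptable direction can be hidden among $\Omega(n)$ others.

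Some condition on $n$ is necessary in Theorem 4.1(i). Before $k_\epsilon$ the iterates lie in a ball of radius $R$, on a grid of spacing greater than $\alpha_\epsilon/2$. There are thus at most $(1+4R/\alpha_\epsilon)^n$ successes. This number stays bounded as $\mathcal C\to0$, whereas $T$ does not. We do not know whether the cap in part (ii) is needed for fixed $\nu/\mathcal C$ and $p=2$, since our paths are periodic and a rule could eventually learn them. No effort was made to optimize the constants, and $c$ is very small.

The examples depend on $\alpha_0$ and use the fact that all step sizes lie in $\alpha_02^{\mathbb Z}$. They do not cover random step sizes, other positive spanning sets, or a search step. They show that a better worst case bound in this range has to come from changes of that kind, since neither reordering the poll nor tuning $\mathcal C$ can remove the factor $n^2$.
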